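\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\sf T}}

\begin{document}

\title{Information flow fluctuations in weakly noisy Langevin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information flow that powers an autonomous Maxwell's demon depends on the stationary density, which for nonlinear dynamics is generally unknown. Here we characterize its fluctuations in the weak-noise limit, at fixed observation time and up to a temporal boundary term. We consider stationary bipartite Langevin systems of any dimension, with additive noise and smooth forces with bounded derivatives, and assume nothing about the structure of the attractor. The flow is the difference of two random variables. Given the macroscopic state, the first has an explicit symmetric distribution fixed by the linearized dynamics. The second obeys an integral fluctuation inequality, and its mean rate, summed over the two subsystems, is exactly the average sum of the positive Lyapunov exponents. The symmetric distribution is therefore the limiting law for both subsystems if and only if no exponent is positive. We also obtain a fluctuation-response relation for fixed points and limit cycles, and exhibit a heteroclinic network in which the symmetry fails.
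\end{abstract}

\maketitle

\section{Introduction}

When two systems interact continuously, the second law for each of them contains an information flow~\cite{AJM,HE}. Rosinberg and Horowitz~\cite{RH} defined this flow along single trajectories of a diffusion, following work on jump processes~\cite{SS}, and derived integral fluctuation theorems for it. Such theorems constrain a distribution without determining it, and explicit statistics have been obtained only in special models~\cite{MGH,RH}. In a linear model of feedback cooling, Ref.~\cite{RH} found the long-time fluctuations to be symmetric about the mean. Its authors conjectured that this holds at all times, and reported that nonlinear feedback destroys it.

Nonlinear systems are difficult because the observable itself contains the unknown stationary density. The \emph{mean} flow has been computed in the macroscopic limit, within a Gaussian approximation at a fixed point~\cite{FE} and perturbatively near a Hopf bifurcation~\cite{MS1}. The variance of a closely related observable has been estimated with neural networks~\cite{OKB}. To our knowledge, the distribution is not known for any general class of nonlinear systems.

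In this Letter, we treat Langevin systems with weak additive noise and arbitrary attractors. We compare the information flow with the flow assigned to the same trajectory by an observer who also knows the remote past. At weak noise the latter can be computed exactly. The difference is the information about the past that each subsystem destroys, and it is controlled by the Lyapunov exponents. This determines the whole finite-time distribution, up to a boundary term, when no exponent is positive. In the remaining cases, chaos included, it gives bounds with universal constants. The conjecture of Ref.~\cite{RH} follows from one step of the proof.

\section{Setup}

Let $z=(x,y)\in\mathbb R^n$, where $x$ and $y$ have any dimensions, and let
\begin{align}
\label{sde}
dx_s&=F^x(z_s)\,ds+\sqrt\epsilon\,B_x\,dW^x_s,\nonumber\\
dy_s&=F^y(z_s)\,ds+\sqrt\epsilon\,B_y\,dW^y_s .
\end{align}
Here $W=(W^x,W^y)$ is a standard Wiener process and $B=B_x\oplus B_y$ is a constant matrix. We write $\Gamma=BB^\T=\Gamma_x+\Gamma_y$, where $\Gamma_\alpha$ is the block $B_\alpha B_\alpha^\T$ padded with zeros. We make three assumptions.
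\begin{itemize}
\item[(A1)] $F$ is smooth, and its derivatives of each order $\ge1$ are bounded. Some coordinates may be angles.
\item[(A2)] $B$ is invertible. More generally, some coordinates may be noiseless positions whose velocities are distinct coordinates among the remaining ones. The remaining rows of $B$ must then form an invertible matrix.
\item[(A3)] The process is in a steady state (NESS) with density $p=p_\epsilon$. Along a sequence $\epsilon\to0$, $p_\epsilon$ converges weakly to a probability measure $\mu$.
\end{itemize}
All limits $\epsilon\to0$ are taken along this sequence. Such a sequence exists on a torus, and also whenever $z\cdot F(z)\le c_1-c_2|z|^2$ with $c_2>0$ for some scalar product.

The measure $\mu$ is invariant under the flow $\phi_s$ of $\dot z=F(z)$. With $\Lambda_i(z)$ the Lyapunov exponents of this flow, we set
\begin{align}
\label{h}
h=\int\sum_i\max\{\Lambda_i(z),0\}\,\mu(dz).
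\end{align}
Thus $h=0$ if $\mu$ is carried by any collection of fixed points, cycles and quasiperiodic tori without exponentially unstable directions. If $\mu$ is a Sinai--Ruelle--Bowen measure, $h$ is its Kolmogorov--Sinai entropy~\cite{ER}.

\section{Information flow along a trajectory}

Fix an observation time $t>0$. For any smooth positive function $\rho_s(z)$, let $J^x[\rho]=F^x\rho-\frac\epsilon2B_xB_x^\T\nabla_x\rho$ and
\begin{align}
\label{Srho}
S^x[\rho]=\int_0^t\frac{\nabla_x\cdot J^x[\rho_s]}{\rho_s}(z_s)\,ds-\int_0^t\nabla_x\ln\rho_s(z_s)\circ dx_s ,
\end{align}
where $\circ$ is the Stratonovich product. Define $S^y[\rho]$ likewise.

Our observables are $S^\alpha\equiv S^\alpha[p]$. The integrated information current of Ref.~\cite{RH} is
\begin{align}
\label{I}
I^x=S^x+\ln\frac{p(x_t)}{p(x_0)} .
\end{align}
So $S^x$ is that current without its temporal boundary term. It is also the quantity that is added to the medium entropy production to form the partial entropy production. We call it the information flow. Its mean is positive when $x$ consumes correlations created by $y$. The stationary Fokker--Planck equation gives
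\begin{align}
\label{balance}
S^x+S^y=\ln p(z_0)-\ln p(z_t).
\end{align}

We need to know how (\ref{Srho}) depends on $\rho$. Let $u[\rho]=\sqrt\epsilon B^\T\nabla\ln\rho_s(z_s)$, with blocks $u^x[\rho]$ and $u^y[\rho]$. Let $\bullet$ denote the backward (right-endpoint) It\^o product. Converting the Stratonovich integral gives
\begin{align}
S^x[\rho]&=\int_0^t\Big[\nabla_x\cdot F^x-\epsilon\tr(\Gamma_x\nabla^2\ln\rho)-\tfrac12|u^x[\rho]|^2\Big]ds-\int_0^tu^x[\rho]\cdot dW^x\label{ito}\\
&=\int_0^t\Big[\nabla_x\cdot F^x-\tfrac12|u^x[\rho]|^2\Big]ds-\int_0^tu^x[\rho]\bullet dW^x .\label{back}
\end{align}

\begin{lemma}
\label{chain}
Assume (A1) and (A2). Let $q_s$ be the actual density of a solution $z_s$ of (\ref{sde}) started before time $0$, and let $\widetilde W_s=W_s+\int_0^su[q]\,dr$. For any smooth positive $\rho$, put $v=u^x[q]-u^x[\rho]$. Then
\begin{align}
\label{chaineq}
S^x[q]-S^x[\rho]=\frac12\int_0^t|v|^2ds-\int_0^tv\bullet d\widetilde W^x,
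\qquad\big\langle e^{-(S^x[q]-S^x[\rho])}\big\rangle\le1 .
\end{align}
\end{lemma}

\noindent\emph{Proof.} The identity follows by substituting $dW=d\widetilde W-u[q]\,ds$ in (\ref{back}). For Lipschitz coefficients and a smooth positive density, the reversed process $z_{t-r}$ is a diffusion with the same noise matrix and with drift $-F+\epsilon\Gamma\nabla\ln q$~\cite{HP}. This says that $\widetilde W_{t-r}-\widetilde W_t$ is a Wiener process in the filtration of $z_{t-r}$. The exponential in (\ref{chaineq}) is therefore the final value of a positive local martingale in reversed time, started at $1$. \hfill$\square$

\section{Fluctuation theorem at weak noise}

The limiting law is built from the linearized dynamics. Let $M_s(z)=\nabla\phi_s(\phi_{-s}z)$ be the Jacobian of the orbit segment of duration $s$ that ends at $z$. For $\tau\ge1$, define
\begin{align}
\label{H}
C_\tau(z)=\int_0^\tau M_s\Gamma M_s^\T\,ds,\qquad H_\tau=C_\tau^{-1},\qquad H=\lim_{\tau\to\infty}H_\tau .
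\end{align}
The matrix $\epsilon C_\tau$ is the familiar covariance of the noise accumulated along the orbit~\cite{HLC}. The limit exists because $H_\tau$ decreases. It is singular whenever noise accumulates without bound in some direction, for instance along a cycle.

Put $A_s=\nabla F(\phi_sz)$ and $\Omega_s=H(\phi_sz)$, and consider the linear equation
\begin{align}
\label{g}
dg_s=-(A_s^\T+\Omega_s\Gamma)g_s\,ds-\Omega_sB\,dW_s,\qquad u_s=(u^x_s,u^y_s)=B^\T g_s ,
\end{align}
where $g_0$ is centered Gaussian with covariance $\Omega_0$, independent of $W$. Let $K^x(z)$ be the integral operator on $L^2[0,t]$ whose kernel is the covariance of $u^x$ when $W^x$ is set to zero in (\ref{g}). Finally, let
\begin{align}
\label{m}
m^x(z)=\int_0^t\Big[\tr A_s^{xx}+\tfrac12\tr(\Gamma_x\Omega_s)\Big]ds,\qquad
\bar m^x=\int\Big[\nabla_x\cdot F^x+\tfrac12\tr(\Gamma_xH)\Big]d\mu ,
\end{align}
where $A^{xx}$ is the $xx$ block, so that $\int m^xd\mu=t\bar m^x$. The same definitions apply to $y$. None of them involves $p_\epsilon$.

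\begin{theorem}
\label{main}
Assume (A1)--(A3) and fix $t>0$. All moments of $S^x$ and $S^y$ stay bounded as $\epsilon\to0$. Let $(z,S_*^x,S_*^y)$ be the limit in distribution of $(z_0,S^x,S^y)$ along any subsequence. On a suitable probability space,
\begin{align}
\label{dec}
S_*^\alpha=G^\alpha-R^\alpha,\qquad\alpha=x,y,
\end{align}
where, for $\mu$-almost every $z$ and all $|\lambda|<1$,
\begin{align}
\big\langle e^{-\lambda G^\alpha}\,\big|\,z\big\rangle&=\frac{e^{-\lambda m^\alpha(z)}}{\sqrt{\det[1-\lambda^2K^\alpha(z)]}},\label{gen}\\
\big\langle e^{-R^\alpha}\,\big|\,z\big\rangle&\le1,\label{ift}
\end{align}
and
\begin{align}
\label{sum}
\langle R^x\rangle+\langle R^y\rangle=h\,t .
\end{align}
The operators $K^\alpha$ are trace class and satisfy $0\le K^\alpha\le1$.
\end{theorem}

This is our main result. Equation (\ref{gen}) means that, given $z$, the variable $G^\alpha-m^\alpha$ is distributed as $\sum_j\sqrt{\kappa_j}\,N_jN_j'$. Here $\kappa_j$ are the eigenvalues of $K^\alpha$, and $N_j,N_j'$ are independent standard normal variables. This law is symmetric, and it is non-Gaussian whenever $K^\alpha\ne0$.

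To prove the theorem, we condition on the state $z_{-\tau}$ and call $q_s$ the conditional density of $z_s$. At any noise strength,
\begin{align}
\label{exact}
S^\alpha=S^\alpha[q]-R^\alpha_\tau,\qquad R^\alpha_\tau\equiv S^\alpha[q]-S^\alpha[p],
\end{align}
and Lemma~\ref{chain} applies to $R^\alpha_\tau$. We then let $\epsilon\to0$, followed by $\tau\to\infty$. Unlike $p$, the density $q$ becomes Gaussian, so $S^\alpha[q]$ becomes a quadratic form in the noise. This form is the difference of two orthogonal projections, one onto the forward noise $W^\alpha$ and one onto the backward noise $\widetilde W^\alpha$. Its nonzero eigenvalues come in opposite pairs, which explains the symmetry. The complete proof is in the Supplemental Material (SM).

The remainder has a direct meaning. In the absence of angles,
\begin{align}
R_\tau^x+R_\tau^y=\ln\frac{q_0(z_0)}{p(z_0)}-\ln\frac{q_t(z_t)}{p(z_t)}
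\end{align}
is the loss of stochastic mutual information with the state $z_{-\tau}$. That the mean of such a loss is governed by the positive Lyapunov exponents is an idea found in Zurek and Paz~\cite{ZP}. Matsumoto and Sasa recently derived it for the chemical master equation~\cite{MS2}. Equation (\ref{sum}) is a version of that statement. What is new is that the loss splits into two parts, each obeying (\ref{ift}), and that these parts are exactly the amounts by which the two information flows fall short of the symmetric law.

\begin{corollary}
\label{cor}
Assume (A1)--(A3) and fix $t>0$.

(a) If $h=0$, then $(z_0,S^\alpha)$ converges in distribution to $(z,G^\alpha)$ for $\alpha=x,y$, and all moments of $S^\alpha$ converge. If $h>0$, this fails for at least one subsystem.

(b) For any $h$, every limit point satisfies
\begin{align}
\label{bounds}
\bar m^x-h\le\frac{\langle S_*^x\rangle}{t}\le\bar m^x,\qquad
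ht\le\sum_\alpha\big\langle|S_*^\alpha-G^\alpha|\big\rangle\le ht+4\sqrt{ht} .
\end{align}

(c) For any $h$ and any $a>0$, with $V=\tr K^x(z)$,
\begin{align}
\label{tail}
{\rm Prob}\big(S_*^x>m^x(z)+\sqrt{2Va}+2a\,\big|\,z\big)\le2e^{-a}.
\end{align}
\end{corollary}

\noindent\emph{Proof.} Let $R_-=\max\{-R,0\}$. Since $e^{-R}-1+R\ge R_-^2/2$, inequality (\ref{ift}) gives $\langle R_-^2\rangle\le2\langle R\rangle$. Hence $0\le\langle R\rangle\le\langle|R|\rangle\le\langle R\rangle+2\sqrt{2\langle R\rangle}$. Together with (\ref{sum}), this proves (b). If $h=0$, then $R^\alpha=0$ at every limit point. If $h>0$, one of the two means falls short by at least $ht/2$. This proves (a).

By (\ref{gen}) and $K^x\le1$, we have $\ln\langle e^{\lambda(G^x-m^x)}|z\rangle\le V\lambda^2/[2(1-\lambda)]$ for $0\le\lambda<1$. The Chernoff bound then shows that $G^x-m^x>\sqrt{2Va}+a$ has probability at most $e^{-a}$. By (\ref{ift}), so does $R^x<-a$. \hfill$\square$

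\medskip
Instability can thus only lower the mean flow relative to the linearized prediction. Through the second law for a subsystem~\cite{HE,RH}, $\bar m^x$ bounds the rate at which a weakly noisy demon can draw entropy from the bath of $x$, whether or not the dynamics is chaotic.

In two cases we can also include the boundary term in (\ref{I}). First, for linear forces and any nondegenerate Gaussian initial state, both $S^x$ and $I^x$ are exactly symmetric about their means, at all times and all noise strengths (SM, Sec.~\ref{sec:gauss}). This proves the conjecture of Ref.~\cite{RH}. Second, suppose that $F$ is nonlinear and $\mu$ sits on one fixed point whose eigenvalues all have negative real part. Then $I^x$ converges in distribution to its counterpart in the linearized NESS (SM, Sec.~\ref{sec:fixed}). In this situation, weak noise restores the symmetry that nonlinear feedback breaks.

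\section{Fluctuations in the NESS}

\subsection{Variance and response}

Changing the temperature $T_x$ of the bath of $x$ replaces $\Gamma_x$ by $\vartheta\Gamma_x$. Let $\bar m^x(\vartheta)$ be given by (\ref{H}) and (\ref{m}) after this replacement, with $F$ and $\mu$ unchanged.

\begin{theorem}
\label{fdt}
Under (A1)--(A3),
\begin{align}
\label{fdt1}
\lim_{t\to\infty}\frac1t\int{\rm Var}(G^x|z)\,\mu(dz)=2\,\frac{d\bar m^x}{d\vartheta}\Big|_{\vartheta=1}.
\end{align}
Suppose in addition that $h=0$, that $\mu$ is carried by one fixed point or one periodic orbit, and that (A3) holds with the same $\mu$ for all $\vartheta$ near $1$. Then
\begin{align}
\label{fdt2}
\lim_{t\to\infty}\lim_{\epsilon\to0}\frac{{\rm Var}\,S^x}{t}=2T_x\frac{\partial}{\partial T_x}\lim_{\epsilon\to0}\frac{\langle S^x\rangle}{t}.
\end{align}
\end{theorem}

Equation (\ref{fdt2}) has the form of an equilibrium fluctuation-dissipation relation, but it holds arbitrarily far from equilibrium.

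\subsection{A limit cycle}

Take $x$ and $y$ to be the real and imaginary parts of a Stuart--Landau oscillator,
\begin{align}
\label{SL}
\dot w=(1+i\omega)w-|w|^2w,\qquad\Gamma={\rm diag}(1+\Delta,1-\Delta),
\end{align}
with $\omega\ne0$ and $|\Delta|<1$. To satisfy (A1), we modify the force outside a large disc so that it keeps pointing inward and is eventually linear. Then $\mu$ is uniform on the unit circle and $h=0$. Corollary~\ref{cor} gives the full limiting distribution, whose mean rate is
\begin{align}
\label{SLmean}
\bar m^x=\frac1\Delta\left[1-\frac{1-\Delta^2}{\sqrt{1-4\Delta^2/(4+\omega^2)}}\right].
\end{align}
By (\ref{fdt2}), the variance rate is $(1-\Delta^2)\,d\bar m^x/d\Delta$. At equal temperatures the mean vanishes, while the variance rate is $(2+\omega^2)/(4+\omega^2)$. The information flow therefore stays random even as the trajectory becomes deterministic.

\subsection{A heteroclinic network}

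When $h>0$, the symmetry itself can fail. Consider the heteroclinic oscillator of Ref.~\cite{TL}, written on the two-torus as
\begin{align}
\label{het}
F^x=\sin x\,(\cos y-\delta\cos x),\qquad F^y=-\sin y\,(\cos x+\delta\cos y),
\end{align}
with $\Gamma={\rm diag}(2,2)$ and $0<\delta<1/3$. The measure $\mu$ is uniform on four saddles, and $h=1-\delta$.

We show in the SM that, given the saddle $z=(\pi,0)$, every limit point $S_*^x$ has mean $-(1-\delta)t$. It also has an atom at $-(1+\delta)t$, of weight at least $(1-\delta)/(1+\delta)>1/2$. No symmetric law has both properties.

\section{Conclusion}

For Langevin systems with weak additive noise, we have decomposed the information flow into a conditionally symmetric part and a loss of information about the past. The first part is explicit, and the total mean rate of the second is the average sum of the positive Lyapunov exponents. The symmetry noticed in a linear cooling model thus holds at weak noise, given the macroscopic state, for every system satisfying (A1)--(A3) with $h=0$.

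Several questions remain. When $h>0$, we constrain the law of $R^\alpha$ but do not determine it. We take $\epsilon\to0$ before $t\to\infty$, and in the opposite order rare visits to other invariant sets may contribute to the large deviations. We have also not treated multiplicative noise or jump processes, which describe electronic and chemical demons~\cite{FE}.

\pagebreak
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We give the arguments for $x$; those for $y$ are identical.

\section{Gaussian fluctuations}
\label{sec:gauss}

\subsection{Generating function}

Let $A_s$ be any continuous matrix function on $[0,t]$, and let $\Omega_s\ge0$, possibly singular, solve
\begin{align}
\label{ric}
\dot\Omega=-\Omega A-A^\T\Omega-\Omega\Gamma\Omega .
\end{align}
Define $g$, $u$, $K^x$ and $m^x$ from these data as in the main text, and set
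\begin{align}
\label{G}
G^x=\int_0^t\Big[\tr A^{xx}+\tr(\Gamma_x\Omega)-\tfrac12|u^x|^2\Big]ds-\int_0^tu^x\cdot dW^x .
\end{align}

\begin{lemma}
\label{lin}
The operator $K^x$ is trace class, $0\le K^x\le1$, and $\langle e^{-\lambda G^x}\rangle=e^{-\lambda m^x}\det(1-\lambda^2K^x)^{-1/2}$ for $|\lambda|<1$.
\end{lemma}

The proof combines the backward noise of a linear system~\cite{And} with the classical algebra of a pair of projections and its index~\cite{Hal,ASS}.

\medskip\noindent\emph{Step 1: the backward noise.} By (\ref{ric}), $\Omega_s$ solves the covariance equation of (\ref{g}). Hence $\langle g_sg_s^\T\rangle=\Omega_s$ and $\langle G^x\rangle=m^x$.

Let $d\widetilde W=dW+u\,ds$. For a deterministic $f$, put $X_s=\int_0^sf\cdot d\widetilde W$ and $c_s=\langle g_sX_s\rangle$. It\^o's formula gives
\begin{align}
\dot c=-(A^\T+\Omega\Gamma)c+\Omega Bf-\Omega Bf,\qquad
\frac{d}{ds}\langle X_s^2\rangle=|f|^2+2f\cdot B^\T c .
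\end{align}
Since $c_0=0$, we have $c\equiv0$. So $\widetilde W$ is a standard Wiener process on $[0,t]$, independent of $g_t$.

\medskip\noindent\emph{Step 2: two projections.} Let ${\cal H}$ be the Hilbert space of centered Gaussian variables spanned by $g_0$ and the increments of $W$ on $[0,t]$. Let $P$ and $Q$ be the orthogonal projections onto the closed spans of the increments of $W^x$ and of $\widetilde W^x$, respectively.

The variable $Y=G^x-m^x$ lies in the second Wiener chaos. It can therefore be written as $Y=\frac12\sum_jd_j(N_j^2-1)$ with independent standard normal $N_j$ (\cite{Jan}, Theorem 6.1). The $d_j$ are the eigenvalues of the Hilbert--Schmidt operator $D$ on ${\cal H}$ defined by $(k,Dk)=\langle Yk^2\rangle$.

For $k\in{\cal H}$, let $a_s=\frac d{ds}\langle kW_s^x\rangle$ and $b_s=\langle ku^x_s\rangle$. Wick's rule and Step 1 give
\begin{align}
\langle Yk^2\rangle=-\int_0^t(2a\cdot b+|b|^2)\,ds=\int_0^t|a|^2ds-\int_0^t|a+b|^2ds=\|Pk\|^2-\|Qk\|^2 .
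\end{align}
Thus $D=P-Q$.

\medskip\noindent\emph{Step 3: pairing of eigenvalues.} Let $E=1-P-Q$. Then $DE=-ED$ and $D^2+E^2=1$, so $D^2$ commutes with $P$ and $Q$. An eigenspace of $D^2$ with eigenvalue $\kappa\in(0,1)$ is finite dimensional. On it, $D$ and $E$ are invertible and anticommute, so both are traceless. The eigenvalues $\pm\sqrt\kappa$ of $D$ therefore have the same multiplicity. This multiplicity is the rank of $Q=(1-D-E)/2$ on the eigenspace.

For $\kappa=1$ we have $E=0$ on the eigenspace. If $n_\pm$ are the multiplicities of the eigenvalues $\pm1$, the rank of $Q$ there is $n_-$. By the pairing just proved,
\begin{align}
n_+-n_-=\tr D^3=\langle Y^3\rangle .
\end{align}
This integer depends continuously on $t$ and tends to zero as $t\to0$. Hence $n_+=n_-$.

It follows that the nonzero eigenvalues of $D$ are $\pm\sqrt{\kappa_j}$, where $\kappa_j\in(0,1]$ are the nonzero eigenvalues of the trace class operator $D^2Q=Q(1-P)Q$. Consequently $\langle e^{-\lambda Y}\rangle=\prod_j(1-\lambda^2\kappa_j)^{-1/2}$.

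\medskip\noindent\emph{Step 4: identification.} The map $f\mapsto\int f\cdot d\widetilde W^x$ is an isometry from $L^2[0,t]$ onto the range of $Q$. Moreover,
\begin{align}
\Big\|(1-P)\int f\cdot d\widetilde W^x\Big\|^2=\Big\|(1-P)\int f\cdot u^x\,ds\Big\|^2=(f,K^xf),
\end{align}
because applying $1-P$ to $g_s$ amounts to setting $W^x=0$. So $Q(1-P)Q$, restricted to the range of $Q$, is unitarily equivalent to $K^x$. \hfill$\square$

\subsection{The conjecture for linear systems}

Let $dz=A_sz\,ds+B\,dW$, with a nondegenerate Gaussian initial state. Let $p_s$ be the density of $z_s$ and $\Omega_s$ its inverse covariance. Then (\ref{ric}) holds, $g_s=\nabla\ln p_s(z_s)$ solves (\ref{g}), and (\ref{ito}) shows that $S^x[p]=G^x$. Hence $S^x$ is symmetric about its mean.

Up to a constant, the boundary term $\ln[p_t(x_t)/p_0(x_0)]$ equals $\frac12|\hat x_0|^2-\frac12|\hat x_t|^2$, where $\hat x_s$ is $x_s$ centered and normalized to unit covariance. It adds $P_0-Q_t$ to $D$, where $P_0$ and $Q_t$ project onto the spans of $\hat x_0$ and $\hat x_t$.

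Now $\hat x_0$ is independent of $W$. Also $\hat x_t$ is a linear function of $g_t$, so it is independent of $\widetilde W$. Hence $P+P_0$ and $Q+Q_t$ are again orthogonal projections. Step 3 applies to them unchanged, so $I^x$ is symmetric about its mean for every $t$.

\section{Proof of Theorem~\ref{main}}

\subsection{Preliminaries}

Let $M_{s,r}$ be the propagator from time $r$ to time $s$ of the equation $\dot e=\nabla F(z_s)e$ along a continuous path $z$. There is a constant $c>0$, independent of the path, such that
\begin{align}
\label{gram}
\int_{s-1}^sM_{s,r}\Gamma M_{s,r}^\T\,dr\ge c .
\end{align}
Indeed, for unit vectors $e$, the functions $k_r=M_{s,r}^\T e$ solve $\dot k=-(\nabla F)^\T k$ and are uniformly Lipschitz. If (\ref{gram}) failed, a sequence of them would converge uniformly to a function $k$ with $|k_s|=1$ and $B^\T k\equiv0$. The noisy components of $k$ would then vanish. If $i$ is a position with velocity $j$, then along the sequence $\dot k_j+k_i$ is a bounded linear combination of noisy components. Integrating and passing to the limit gives $k_i\equiv0$ as well, a contradiction. In particular, $0<H_\tau\le1/c$ for $\tau\ge1$.

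Under (A2), H\"ormander's condition holds, so the transition density and $p$ are smooth. They are positive by the strong maximum principle~\cite{SV}, since a control replacing the noise can steer any state to any other in any time.

If there are angles, we lift the process to $\mathbb R^n$ at time $-\tau$. The function $p$ is then periodic, and $q$ denotes the density of the lifted process. Lemma~\ref{chain} still applies, because it does not require $\rho$ to be normalized.

Finally, $C_{\tau+s}(\phi_sz)$, as a function of $s$, satisfies
\begin{align}
\label{lyap}
\dot C=A_sC+CA_s^\T+\Gamma .
\end{align}
Its inverse $\Omega^\tau_s=H_{\tau+s}(\phi_sz)$ therefore solves (\ref{ric}). These solutions are uniformly bounded, hence equicontinuous. As $\tau\to\infty$, they converge uniformly on $[0,t]$ to $\Omega_s=H(\phi_sz)$, which also solves (\ref{ric}).

\subsection{The conditional density}

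Fix $\tau\ge1$ and condition on $z_{-\tau}=\theta$. In this subsection $O(\cdot)$ denotes a bound in every $L^k$ norm with $k<\infty$. The constants may depend on $k$, $t$ and $\tau$, but not on $\theta$, on $s\in[0,t]$, or on $\epsilon\le1$.

Let $\zeta_s=\phi_{\tau+s}\theta$. Let $M_{s,r}$ and $\bar M_{s,r}$ be the propagators along $z$ and along $\zeta$. Put
\begin{align}
\eta_s=\frac{z_s-\zeta_s}{\sqrt\epsilon},\qquad\bar\eta_s=\int_{-\tau}^s\bar M_{s,r}B\,dW_r .
\end{align}
The Gaussian vector $\bar\eta_s$ has inverse covariance $\Omega_s^\tau=H_{\tau+s}(\zeta_s)$. By (A1) and Gronwall's inequality, with suprema over $[-\tau,t]$,
\begin{align}
\label{gron}
\sup|\eta|=O(1),\qquad\sup|\eta-\bar\eta|=O(\sqrt\epsilon),\qquad\sup|M-\bar M|=O(\sqrt\epsilon).
\end{align}
The first bound holds for any $\tau>0$ and gives $z_0=\phi_\tau z_{-\tau}+O(\sqrt\epsilon)$. Since $z_0$ and $z_{-\tau}$ both have law $p_\epsilon$, the measure $\mu$ is invariant.

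Next we estimate $\nabla\ln q$ by Malliavin's integration by parts~\cite{Nua}. The Malliavin derivative of $\eta_s$ at time $r\in[-\tau,s]$ is $M_{s,r}B$. By (\ref{gram}), the Malliavin matrix $\gamma=\int_{-\tau}^sM_{s,r}\Gamma M_{s,r}^\T\,dr$ is at least $c$. Let $\Xi_s$ be the Skorokhod integral of $w_r=\gamma^{-1}M_{s,r}B$ over $[-\tau,s]$. Then, for test functions $f$,
\begin{align}
\label{ibp}
\sqrt\epsilon\,\langle\nabla f(z_s)\,|\,\theta\rangle=\langle f(z_s)\,\Xi_s\,|\,\theta\rangle .
\end{align}

By (\ref{gron}), $w_r$ differs by $O(\sqrt\epsilon)$ from the deterministic matrix $\Omega^\tau_s\bar M_{s,r}B$. The Malliavin derivative of $z$ is bounded by a constant times $\sqrt\epsilon$. Since $\nabla^2F$ and $\gamma^{-1}$ are bounded, so are the Malliavin derivatives of $M$ and $w$. The Skorokhod integral is continuous from the Sobolev space $\mathbb D^{1,k}$ to $L^k$ for $1<k<\infty$ (\cite{Nua}, Proposition 1.5.4). Therefore
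\begin{align}
\Xi_s=\Omega^\tau_s\bar\eta_s+O(\sqrt\epsilon)=\Omega^\tau_s\eta_s+O(\sqrt\epsilon).
\end{align}
Equation (\ref{ibp}) says that $\sqrt\epsilon\,\nabla\ln q_s(z_s)=-\langle\Xi_s|\theta,z_s\rangle$. Averaging it over $\theta$ gives $\sqrt\epsilon\,\nabla\ln p(z_s)=-\langle\Xi_s|z_s\rangle$, where angles are taken modulo their periods. Conditional expectation contracts $L^k$, and $\eta_s$ is a function of $(\theta,z_s)$. Hence
\begin{align}
\label{score}
\sqrt\epsilon\,\nabla\ln q_s(z_s)=-\Omega_s^\tau\eta_s+O(\sqrt\epsilon),\qquad
\sqrt\epsilon\,\nabla\ln p(z_s)=O(1),
\end{align}
where the second bound includes the average over $\theta$.

Let $\hat q_s$ be the Gaussian density with mean $\zeta_s$ and covariance $\epsilon(\Omega_s^\tau)^{-1}$. By (\ref{score}), $u[q]-u[\hat q]=O(\sqrt\epsilon)$. Lemma~\ref{chain} and the Burkholder--Davis--Gundy inequality then give $S^x[q]=S^x[\hat q]+O(\sqrt\epsilon)$.

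Now insert $\hat q$ in (\ref{ito}), using $\epsilon\nabla^2\ln\hat q_s=-\Omega^\tau_s$. Replacing $z$ by $\zeta$ and $\eta$ by $\bar\eta$ costs $O(\sqrt\epsilon)$, so
\begin{align}
\label{SqG}
S^x[q]=G^x_\tau+O(\sqrt\epsilon).
\end{align}
Here $G_\tau^x$ is the variable (\ref{G}) with data $A_s=\nabla F(\zeta_s)$, $\Omega_s=\Omega^\tau_s$ and $g_s=-\Omega^\tau_s\bar\eta_s$.

Applying Lemma~\ref{chain} and (\ref{score}) in the same way with $\rho=p$, we find that all moments of $R_\tau^x$ are bounded and that
\begin{align}
\label{iftS}
\big\langle e^{-R_\tau^x}\,\big|\,\theta\big\rangle\le1 .
\end{align}
By (\ref{exact}), all moments of $S^x$ are bounded as well.

In particular, the right-hand side of (\ref{balance}) is an integrable difference of two identically distributed variables. Truncating both variables and using dominated convergence gives
\begin{align}
\label{zero}
\langle S^x+S^y\rangle=0 .
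\end{align}

\subsection{The Lyapunov sum rule}

\begin{lemma}
\label{pesin}
$\bar m^x+\bar m^y=h$.
\end{lemma}

\noindent\emph{Proof.} By (\ref{lyap}), $\frac12\frac d{ds}\ln\det C=\tr A+\frac12\tr(\Gamma C^{-1})$. Averaging over the invariant measure $\mu$ gives
\begin{align}
\frac d{d\tau}\,\frac12\int\ln\det C_\tau\,d\mu=\int\Big[\nabla\cdot F+\tfrac12\tr(\Gamma H_\tau)\Big]d\mu .
\end{align}
The right-hand side tends to $\bar m^x+\bar m^y$. So it suffices to show that $\frac1{2\tau}\int\ln\det C_\tau\,d\mu\to h$.

We have $M_{s+r}(z)=M_s(z)M_r(\phi_{-s}z)$. Thus $M_s^\T$ is a cocycle over the reversed flow, with bounded generator. By Oseledets' theorem~\cite{Arn}, for almost every $z$ there are numbers $\Lambda_i'$ and an orthonormal basis $e_i$ such that
\begin{align}
\frac1s\ln|M_s^\T e_i|\to\Lambda_i',\qquad\frac1s\ln\sigma_i(M_s)\to\Lambda_i' ,
\end{align}
where $\sigma_i$ denotes the singular values.

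Hadamard's inequality bounds the determinant from above:
\begin{align}
\det C_\tau\le\prod_i\int_0^\tau|B^\T M_s^\T e_i|^2ds\le\exp\Big[2\tau\sum_i\max\{\Lambda_i',0\}+o(\tau)\Big].
\end{align}
For the lower bound, keep only the first and last unit intervals in (\ref{H}) and use (\ref{gram}). This gives $C_{\tau+1}\ge c(1+M_\tau M_\tau^\T)$, so
\begin{align}
\det C_{\tau+1}\ge c^n\prod_i\max\{\sigma_i(M_\tau)^2,1\}.
\end{align}
Hence $\frac1{2\tau}\ln\det C_\tau\to\sum_i\max\{\Lambda_i',0\}$ almost everywhere, and the convergence is bounded. Under $\mu$, the matrices $M_s$ and $\nabla\phi_s$ have the same law, so the average of the limit is $h$. \hfill$\square$

\subsection{Passage to the limit}

Let ${\cal L}_\tau(z)$ be the joint law of the variables $(G^x,G^y)$ defined by (\ref{G}) with data $\nabla F(\phi_sz)$ and $H_{\tau+s}(\phi_sz)$. Let ${\cal L}(z)$ be the same law with $H(\phi_sz)$ in place of $H_{\tau+s}(\phi_sz)$. Writing $g_0=\Omega_0^{1/2}N$ with $N$ standard normal shows that (\ref{G}) depends continuously in $L^2$ on its data. So ${\cal L}_\tau(z)$ is weakly continuous in $z$, and ${\cal L}_\tau(z)\to{\cal L}(z)$ for every $z$. All moments of these laws are bounded uniformly in $z$ and $\tau\ge1$.

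Take a subsequence along which $(z_0,S^x,S^y)$ converges in distribution. For each integer $\tau$, pass to a further subsequence along which $(\zeta_0,S^x,S^y,G^x_\tau,G^y_\tau)$ converges. Since $\zeta_0-z_0\to0$, the first three components of the limit have the law of $(z,S_*^x,S_*^y)$. Given $z$, the last two have the law ${\cal L}_\tau(z)$. For every bounded continuous $\psi\ge0$, Eqs.~(\ref{SqG}) and (\ref{iftS}) and Fatou's lemma give
\begin{align}
\label{fatou}
\big\langle\psi(z)\,e^{-(G_\tau^\alpha-S_*^\alpha)}\big\rangle\le\int\psi\,d\mu .
\end{align}

These five-component laws are tight in $\tau$. Let $(z,S^x_*,S^y_*,G^x,G^y)$ be a limit point as $\tau\to\infty$, and put $R^\alpha=G^\alpha-S_*^\alpha$. Given $z$, the pair $(G^x,G^y)$ has the law ${\cal L}(z)$, so Lemma~\ref{lin} gives (\ref{gen}). Inequality (\ref{fatou}) passes to the limit, again by Fatou's lemma, and gives (\ref{ift}).

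The moment bounds and (\ref{zero}) imply $\langle S_*^x+S_*^y\rangle=0$. By Lemma~\ref{pesin},
\begin{align}
\langle R^x+R^y\rangle=\langle G^x+G^y\rangle=t(\bar m^x+\bar m^y)=ht .
\end{align}
This completes the proof of Theorem~\ref{main}. \hfill$\square$

\section{Proof of Theorem~\ref{fdt}}

Split $C_\tau=C_\tau^x+C_\tau^y$ according to $\Gamma=\Gamma_x+\Gamma_y$, and let
\begin{align}
f_\tau(\vartheta)=\int\tr\big[\Gamma_x(C_\tau^x+\vartheta^{-1}C_\tau^y)^{-1}\big]d\mu .
\end{align}
For ${\rm Re}\,\vartheta>0$, the matrix being inverted has Hermitian part at least $c\min\{1,{\rm Re}\,\vartheta^{-1}\}$. So the functions $f_\tau$ are analytic and locally bounded, uniformly in $\tau\ge1$. For real $\vartheta>0$ they converge to $2\bar m^x(\vartheta)$ plus a constant. By Vitali's theorem their derivatives converge too, and
\begin{align}
\label{resp}
2\frac{d\bar m^x}{d\vartheta}\Big|_{\vartheta=1}=\lim_{\tau\to\infty}\int\tr(\Gamma_xH_\tau C_\tau^yH_\tau)\,d\mu .
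\end{align}

By (\ref{gen}), ${\rm Var}(G^x|z)=\tr K^x(z)$. At finite $\tau$ we have $g_s=-\Omega_s^\tau\bar\eta_s$. Switching off $W^x$ on $[0,t]$ subtracts $C_s^x(\phi_sz)$ from the covariance of $\bar\eta_s$. By invariance of $\mu$,
\begin{align}
\int\tr K^x\,d\mu=\int_0^tv(s)\,ds,\qquad v(s)=\lim_{\tau\to\infty}\int\tr\big[\Gamma_xH_\tau(C_\tau-C_s^x)H_\tau\big]d\mu .
\end{align}
For $1\le s\le\tau$,
\begin{align}
0\le H_\tau(C_\tau^x-C_s^x)H_\tau\le H_\tau(C_\tau-C_s)H_\tau\le H_s-H_\tau .
\end{align}
The last inequality is a rearrangement of $(H_s-H_\tau)C_s(H_s-H_\tau)\ge0$. Hence $v(s)$ differs from (\ref{resp}) by at most $\int\tr[\Gamma_x(H_s-H)]\,d\mu$, which tends to zero as $s\to\infty$. This proves (\ref{fdt1}).

If $h=0$, Corollary~\ref{cor} gives $\langle S^x\rangle\to t\bar m^x$ and ${\rm Var}\,S^x\to\int\tr K^xd\mu+{\rm Var}_\mu(m^x)$. On a single fixed point or periodic orbit, $m^x(z)-t\bar m^x$ is bounded in $t$. This proves (\ref{fdt2}). \hfill$\square$

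\section{Fixed points and examples}

Let $L=F\cdot\nabla+\frac\epsilon2\tr(\Gamma\nabla^2)$. Stationarity gives $\langle Lf\rangle=0$ for every smooth $f$ of compact support.

\subsection{Fixed points}
\label{sec:fixed}

Place a fixed point at the origin, and suppose that $\mu$ gives no weight to a punctured neighborhood of it. Let $\chi$ be a cutoff supported in that neighborhood and equal to $1$ near the origin. We use the test functions
\begin{align}
f=\chi\,\ln(N\epsilon+z^\T\Pi z),\qquad\Pi>0,\quad N>0 .
\end{align}
Where $\chi$ varies, $Lf$ is bounded uniformly in $\epsilon$, so that region contributes $o(1)$ to $\langle Lf\rangle$.

\emph{Repelling points.} Suppose that $z\cdot F\ge c|z|^2$ near the origin. Take $\Pi=1$ and $N$ large. Near the origin,
\begin{align}
Lf\ge\frac{c|z|^2+\epsilon\tr\Gamma}{N\epsilon+|z|^2}\ge c'>0 .
\end{align}
Hence $\mu(\{0\})=0$.

\emph{Stable points.} Suppose that $\mu=\delta_0$ and that all eigenvalues of $A=\nabla F(0)$ have negative real part. Choose $\Pi$ with $\Pi A+A^\T\Pi=-1$. Near the origin,
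\begin{align}
Lf\le\frac{-|z|^2/2+\epsilon\tr(\Gamma\Pi)}{N\epsilon+z^\T\Pi z}.
\end{align}
So $\limsup_\epsilon{\rm Prob}(|z|^2>N\epsilon)\le{\rm const}/N$, which shows that $z/\sqrt\epsilon$ is tight.

Now let $\epsilon\to0$ and then $\tau\to\infty$. By tightness and stability, $\zeta_s/\sqrt\epsilon\to0$ in probability on $[0,t]$. Also $R^x_\tau\to0$ in probability, by (\ref{iftS}) and because its mean tends to zero when $h=0$. Thus $(z_0/\sqrt\epsilon,z_t/\sqrt\epsilon,S^x)$ converges in distribution to its counterpart in the linearized NESS.

By (\ref{score}), the gradient of the density of $z/\sqrt\epsilon$ is bounded in $L^1$. Its weak convergence therefore improves to convergence in $L^1$, and the same holds for its $x$-marginal. The ratio of this marginal to its Gaussian limit, evaluated at $x_0/\sqrt\epsilon$ or $x_t/\sqrt\epsilon$, tends to $1$ in probability. So the boundary term in (\ref{I}) converges jointly with $S^x$, as claimed in the main text.

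\subsection{The Stuart--Landau oscillator}

Every invariant probability measure of (\ref{SL}) is carried by the origin and the unit circle. The origin is repelling, so $\mu$ is uniform on the circle.

Let $\varphi$ be the polar angle and $e_r$ the radial unit vector. In the polar frame, radial deviations decay at rate $2$ and tangential ones are constant. Hence the tangential entry of $C_\tau$ diverges and the mixed entry stays bounded. The radial entry tends to the periodic solution $v(\varphi)$ of $\omega v'=-4v+1+\Delta\cos2\varphi$. Therefore
\begin{align}
H=\frac{e_re_r^\T}{v},\qquad v=\frac14\big[1+\Delta\cos\psi\,\cos(2\varphi-\psi)\big],\qquad\psi=\arctan\frac\omega2 .
\end{align}
On the circle $\partial_xF^x=-2\cos^2\varphi$, so
\begin{align}
\bar m^x=-1+(1+\Delta)\int_0^{2\pi}\frac{d\varphi}{2\pi}\,\frac{1+\cos2\varphi}{1+\Delta\cos\psi\,\cos(2\varphi-\psi)} .
\end{align}
With $\ell=(1-\Delta^2\cos^2\psi)^{-1/2}$, the integral equals $\ell+(1-\ell)/\Delta$. This gives (\ref{SLmean}). Since $\bar m^x$ depends only on the temperature ratio $(1+\Delta)/(1-\Delta)$, we have $2T_x\partial_{T_x}=(1-\Delta^2)\partial_\Delta$.

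\subsection{The heteroclinic network}

Put $a=1+\delta$ and $b=1-\delta$.

\emph{The measure $\mu$.} Along the flow of (\ref{het}),
\begin{align}
\frac d{ds}(\sin x\sin y)=-\delta(\cos^2x+\cos^2y)\sin x\sin y .
\end{align}
On the lines $\sin x\sin y=0$ the motion runs from saddle to saddle. So invariant measures are carried by the four sources $(\pm\frac\pi2,\pm\frac\pi2)$ and the four saddles $\{0,\pi\}^2$. The sources are repelling in the sense above and carry no weight.

The symmetry $(x,y)\mapsto(\pi-y,x)$ permutes the saddles cyclically, so $\mu$ is uniform on them. Each saddle has exponents $b$ and $-a$. The symmetry also exchanges $S^x$ and $S^y$, so $\langle S^x\rangle=0$ by (\ref{zero}).

Let $\nu=\cos x\,(\cos y-\delta\cos x)$. At the saddles $\nu=\partial_xF^x$. It equals $b$ at $(0,0)$ and $(\pi,\pi)$, and $-a$ at the other two. Write $g=\sqrt\epsilon\,\partial_x\ln p$. Lemma~\ref{chain}, with $q=p$ and $\rho=1$, gives
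\begin{align}
\label{hetS}
S^x=\int_0^t(\partial_xF^x+g^2)\,ds-\sqrt2\int_0^tg\bullet d\widetilde W^x .
\end{align}
Taking the mean, we find $\langle g^2\rangle\to(a-b)/2$.

\emph{The local structure.} Let $\xi=\sin x/\sqrt\epsilon$. Then
\begin{align}
\label{Lxi}
Lf(\xi)=(\nu-\epsilon)\,\xi f'(\xi)+(1-\epsilon\xi^2)f''(\xi).
\end{align}
Pass to a subsequence along which $(z_0,\xi_0,S^x)$ converges in distribution, allowing $\xi_0=\pm\infty$.

Apply stationarity to compactly supported functions $f(\xi)$ multiplied by a cutoff around one saddle. The part of the limit law with finite $\xi$ is then a finite measure that annihilates $\nu\xi f'+f''$. For $\nu=b$ such a measure is zero. For $\nu=-a$ it is a multiple of the centered normal law ${\cal N}$ of variance $1/a$.

Let $\varpi$ be the conditional probability that $\xi$ is finite, given $\nu=-a$. For $f=\ln(1+\xi^2)$, the function $\nu\xi f'+f''$ tends to $2\nu$ at infinity, and for $\nu=-a$ it has mean zero under ${\cal N}$. Hence $\langle Lf\rangle=0$ gives $b-a(1-\varpi)=0$, that is, $\varpi=1-b/a$.

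For compactly supported $f$, an integration by parts in $x$ gives
\begin{align}
\lim_{\epsilon\to0}\big\langle[g+f(\xi)\cos x]^2\big\rangle=\frac{a-b}2+\frac\varpi2\int(f^2-2f')\,d{\cal N}.
\end{align}
As $f$ approaches $a\xi$, the right-hand side tends to $(a-b-\varpi a)/2=0$. Therefore
\begin{align}
\label{flat}
\lim_{N\to\infty}\limsup_{\epsilon\to0}\big\langle g^2\,{\bf 1}_{|\xi|>N}\big\rangle=0 .
\end{align}

\emph{The limit law.} By (\ref{Lxi}), the process $\ln(1+\xi_s^2)$ has bounded drift and diffusion coefficients. So if $|\xi_0|$ is large enough, $|\xi_s|$ stays above any given $N$ on $[0,t]$ with probability close to $1$, uniformly in $\epsilon$.

By (\ref{flat}), $\int_0^tg^2ds$ then vanishes in the limit on the event $|\xi_0|=\infty$. So does the stochastic integral in (\ref{hetS}), whose quadratic variation is $2\int_0^tg^2ds$. On this event, $S_*^x=\nu t$.

Given $\nu=b$, we thus have $S_*^x=bt$ almost surely. The other two saddles are exchanged by a half turn, which preserves $S^x$. Given either of them, $S_*^x=-at$ with probability at least $1-\varpi=b/a$. The conditional mean there is $-bt$, because the total mean is zero. These are the two properties stated in the main text.

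\end{document}
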